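\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Blind Bilinear Recovery at Capacity\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a matrix $\bm U$ from a single observation $\bm Y=\bm U\bm V^{\mathsf T}+\bm W$, where $\bm V$ is an unknown Gaussian matrix and the rank is proportional to both dimensions. For i.i.d.\ priors on $\bm U$ this task is believed to be computationally hard. We show that when the prior can be designed, as in blind detection, efficiency costs nothing. We construct codebooks and a decoder, called spectral peeling, that recover $\bm U$ exactly at every rate below the information-theoretic limit, at every signal-to-noise ratio (SNR) and for all aspect ratios. Up to a constant, decoding costs as much as one iteration of bilinear message passing. Equivalently, the capacity of the large noncoherent block-fading MIMO channel is achieved in polynomial time within one coherence block. The proof rests on an exact state evolution whose rates add up to a logarithmic energy. We also prove that this energy is strictly concave in the input spectrum, so the capacity is the value of a concave program with a unique solution. We deduce the exact low-SNR slope, and the exact optimality of equal-power orthogonal inputs above a finite SNR when there are fewer transmit than receive antennas and the coherence time exceeds their sum.
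\end{abstract}

\section{Introduction}
\subsection{Background and related work}
\IEEEPARstart{L}{et} $\bm Y\in\F^{N\times M}$, with $\F=\mathbb R$ or $\mathbb C$, be generated by the bilinear model
\begin{equation}\label{model}
\bm Y=\bm U\bm V^{\mathsf T}+\bm W,\qquad \|\bm U\|_{\rm F}^2\le\rho N .
\end{equation}
Here $\bm U\in\F^{N\times r}$ with $r\le N$, and $\bm V\in\F^{M\times r}$ and $\bm W$ are unknown, independent, and have i.i.d.\ standard Gaussian entries. The SNR $\rho>0$ is fixed, and
\begin{equation}\label{regime}
N\to\infty,\qquad r/N\to\beta_u\in(0,1],\qquad r/M\to\beta_v\in(0,\infty),\qquad c\triangleq\beta_v/\beta_u=\lim N/M .
\end{equation}

Akrout, Housseini, Bellili and Mezghani \cite{AHBM} proposed the BiG-VAMP algorithm for this general-rank regime. It avoids the low-rank assumption and the sums over $2^r$ terms in earlier message passing \cite{MT}, and it costs $O(NMr)$ operations per iteration. Most of their experiments recover a binary $\bm U$, a task that they relate to blind detection, and their analysis is a state evolution ansatz. Their work raises a basic question. At general rank and fixed SNR, how much information about $\bm U$ can an efficient algorithm extract from $\bm Y$, and under which prior?

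For i.i.d.\ priors the later evidence is discouraging. The Gaussian approximations behind bilinear message passing have been found to be inexact at extensive rank \cite{MKMZ}. Recovering discrete factors is conjectured to be hard even where it is statistically possible \cite{BCKO}. The positive results that we know of at extensive rank, such as \cite{Troiani,PM,YD}, denoise the product and do not identify a factor.

In blind detection, however, the prior is chosen by the designer. Model \eqref{model} is then the noncoherent Rayleigh block-fading channel of Marzetta and Hochwald \cite{MH}, with coherence time $N$, $r$ transmit antennas and $M$ receive antennas. The closest results on this channel are of two kinds.
\begin{enumerate}
\item \emph{Capacity.} An optimal input has isotropic orthogonal columns \cite{MH}, but the optimal column powers are not known in general. Equal powers give unitary space-time modulation (USTM) \cite{HM}, whose output density is known \cite{HaM}. Zheng and Tse \cite{ZT} and Yang, Durisi and Riegler \cite{YDR} determined the capacity up to a term that vanishes as $\rho\to\infty$, for $r\le\min(M,N/2)$.
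\item \emph{Efficient schemes.} Training \cite{HH} gives a lower bound on the capacity. Takeuchi, M\"uller, Vehkaper\"a and Tanaka \cite{TMVT} improved it by reusing decoded symbols for channel estimation, and evaluated their bound in regime \eqref{regime} by the replica method. Generic codes over many blocks approach the capacity, but with input alphabets of size exponential in $Nr$.
\end{enumerate}
To our knowledge, no scheme of complexity polynomial in $N,M,r$ was known to reach the capacity at a fixed SNR.

\subsection{Contributions}
Put $\kappa=\frac12$ if $\F=\mathbb R$ and $\kappa=1$ if $\F=\mathbb C$. We describe an input by the measure $\nu$ that gives mass $1/M$ to each eigenvalue of $\bm I+\bm U\bm U^*$. In the limit, the admissible measures form the convex and weakly compact set
\[
\K(\rho)=\Big\{\nu\ge0\text{ on }[1,\infty):\ \nu([1,\infty))=c,\ \ \nu((1,\infty))\le\beta_v,\ \ \textstyle\int(t-1)\,d\nu\le c\rho\Big\}.
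\]
For $\nu$ of mass $s$, let $\sigma_\nu$ be the part on $(0,\infty)$ of the Mar\v cenko--Pastur law recalled in Section \ref{sec:back}. Define
\begin{align}
\I(\nu)&=\iint\log|x-y|\,d\sigma_\nu(x)\,d\sigma_\nu(y)+|1-s|\int\log x\,d\sigma_\nu-\int\log t\,d\nu-h(s),\label{I}\\
h(s)&=\tfrac12\big[s^2\log s-(1-s)^2\log|1-s|-s\big],\qquad\qquad C(\rho)=\frac{\kappa}{c}\max_{\nu\in\K(\rho)}\I(\nu).\label{C}
\end{align}
A \emph{code of rate $R$} maps at least $e^{RNM}$ equiprobable messages to matrices $\bm U$ obeying \eqref{model}, and decodes the message from a single $\bm Y$.

\begin{theorem}\label{thm:main}
For all $\rho,\beta_u,\beta_v$, the following hold in regime \eqref{regime}.
\begin{enumerate}
\item[(a)] For every $R<C(\rho)$ there are codes of rate $R$ whose error probability tends to $0$ and whose encoder and decoder use $O(NMr)$ operations. The same construction works if the entries of $\bm V$ are i.i.d.\ from any fixed law with mean zero, unit variance and finite eighth moment.
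\item[(b)] For every $R>C(\rho)$, the error probability of any sequence of codes of rate $R$ tends to $1$.
\item[(c)] $\frac1{NM}\sup I(\bm U;\bm Y)\to C(\rho)$, where the supremum is over all priors with $\E\|\bm U\|_{\rm F}^2\le\rho N$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:conc}
The functional $\I$ is continuous and strictly concave on $\K(\rho)$. Hence the optimal input spectrum is unique, and $C$ is concave.
\end{theorem}

Thus a constant number of matrix products' worth of computation extracts as much information as any algorithm can under any prior. Once $\bm U$ is decoded, $\bm V$ can be estimated as if $\bm U$ had been known. By (c), coding across many blocks gains nothing. Section \ref{sec:explicit} gives explicit consequences of Theorem \ref{thm:conc} at low and high SNR.

The decoder finds the columns of $\bm U$ one at a time and projects them out. The next column is weakly correlated with the eigenvectors of the remaining sample covariance matrix. We turn this correlation into a sequence of low-SNR binary Gaussian channels, whose rates add up to a relative entropy between two spectral measures. We then show that this relative entropy is exactly the derivative of $\I$, so that peeling loses nothing.

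Several ingredients are borrowed. Successive cancellation is known to be lossless when $\bm V$ is given \cite{VG}. Superposing many dithered low-rate layers is a standard device \cite{ETW}, and our binary codes are Forney's \cite{Forney}. The eigenvector overlap \eqref{psi} is due to Ledoit and P\'ech\'e \cite{LP}. The converse combines the duality method \cite{LM} with the classical relation between matrix volumes and logarithmic energy \cite{HP}. In view of \cite{GZ,MKMZ,Troiani}, an expression of the form \eqref{I} is to be expected. The new points are its efficient attainment and its concavity. Free entropy was studied along a related minor process in \cite{ST}.

The result has three limitations. The columns of $\bm U$ are encoded jointly and their entries are not confined to a finite alphabet, so the hardness conjectures for i.i.d.\ priors are unaffected. Nonlinear output channels are not treated. Finally, we count exact operations on real numbers, including square roots, and the constant in $O(NMr)$ depends on $\rho,\beta_u,\beta_v$ and $C(\rho)-R$.

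\subsection*{Notation}
Bold letters denote vectors and matrices, and $^*$ is the conjugate transpose. Logarithms are natural, $\KL$ is relative entropy, and $\mu(f)=\int f\,d\mu$. A Haar matrix is a uniformly random orthogonal or unitary matrix. We identify $\F^n$ with $\mathbb R^{2\kappa n}$. For a unit vector $\bm x\in\F^n$, $\bm H(\bm x)$ is an $n\times(n-1)$ isometry onto $\bm x^\perp$ taken from a Householder reflection. It and its adjoint can be applied to a vector in $O(n)$ operations.

\section{Background on sample covariance matrices}\label{sec:back}
Let $\nu$ be a measure on $[1,\infty)$ with mass $s\in(0,\infty)$ and finite first moment. We use the following known facts.

\emph{(F1)} \cite{SB}, \cite[Ch.~4]{BS}. There is a probability law $\lambda_\nu$ on $[0,\infty)$, with mean $\int t\,d\nu$, whose transform $G(z)=\int(z-x)^{-1}d\lambda_\nu(x)$ is, for $\im z>0$, the unique solution with $\im G<0$ of
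\begin{equation}\label{MP}
z=\frac1G+\int\frac{t}{1-tG}\,d\nu(t).
\end{equation}
Let $\bm X\in\F^{n\times M}$ have independent entries $\sqrt{t_i}\,\xi_{ij}$, where the $\xi_{ij}$ are centered, have unit variance, and have laws from a fixed finite list. If $M^{-1}\sum_i\delta_{t_i}\to\nu$ weakly, then the spectral distribution of $\bm X^*\bm X/M$ converges in probability to $\lambda_\nu$.

\emph{(F2)} \cite{SC}. $G$ extends continuously to $\mathbb R\setminus\{0\}$, and $\lambda_\nu=(1-s)_+\delta_0+\sigma_\nu$, where $\sigma_\nu$ has density $|\im G(x)|/\pi$ on $(0,\infty)$. We call the set where this density is positive the \emph{bulk}.

\emph{(F3)} \cite[Ch.~5 and Lemma B.26]{BS}. A matrix with dimensions of order $M$ and i.i.d.\ centered entries with finite fourth moment has norm $O(\sqrt M)$ with probability tending to one. If a row vector $\bm y\in\F^M$ has i.i.d.\ centered entries with variance $t$ and finite eighth moment, then $\E|\bm y\bm A\bm y^*-t\tr\bm A|^4=O(M^2\|\bm A\|^4)$ for deterministic $\bm A$.

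By (F1) and a diagonal argument, $\lambda_\nu$ is weakly continuous in $\nu$. Comparison with the case $t_i\equiv1$ shows that, if $\nu$ is carried by $[1,T]$, then $\sigma_\nu$ is carried by $[(1-\sqrt s)^2,T(1+\sqrt s)^2]$.

\begin{lemma}\label{lem:bounds}
For $\im z\ge0$ and $z\ne0$,
\begin{equation}\label{ward}
\int\frac{t^2|G|^2}{|1-tG|^2}\,d\nu\le1,
\end{equation}
strictly if $\im z>0$ and with equality in the bulk. Moreover,
\begin{equation}\label{dom}
|zG|\le1+\sqrt s,\qquad\text{and}\qquad |1-tG|\ge\frac{\sqrt a}{1+\sqrt a}\quad\text{if }\nu(\{t\})\ge a .
\end{equation}
The density of $\sigma_\nu$ is at most $1/(\pi\sqrt x)$. The functional $\I$, with $\I(0)=0$, is weakly continuous on sets of measures with bounded first moment.
\end{lemma}
\begin{IEEEproof}
The imaginary part of \eqref{MP} gives \eqref{ward}. Since $zG=1+\int\frac{tG}{1-tG}d\nu$, the Cauchy--Schwarz inequality gives the first bound in \eqref{dom}. The second follows from $|1-tG|\ge\sqrt a\,|tG|\ge\sqrt a\,(1-|1-tG|)$. In the bulk, the imaginary part of the expression for $zG$ gives
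\begin{equation}\label{bulk}
x=\int\frac{t}{|1-tG(x)|^2}\,d\nu(t).
\end{equation}
As $t\ge1$, \eqref{ward} yields $x|G(x)|^2\le1$, which bounds the density. This bound and the bound on first moments make the logarithms in \eqref{I} uniformly integrable, and continuity follows.
\end{IEEEproof}

The limiting spectral law of the $n\times n$ matrix $\bm X\bm X^*/M$ is $\mu_\nu=s^{-1}(\sigma_\nu+(s-1)_+\delta_0)$. If $\bm y$ is the last row of $\bm X$ and $\bm X'$ consists of the other rows, the Schur complement formula reads
\begin{equation}\label{schur}
\big[(z-\bm X\bm X^*/M)^{-1}\big]_{nn}=\frac{1}{z\big(1-M^{-1}\bm y\,(z-\bm X'^*\bm X'/M)^{-1}\bm y^*\big)} .
\end{equation}
So the spectral measure at a row of variance $t$ converges to the law $\mu_{\nu,t}$ with transform $1/(z(1-tG(z)))$. By Stieltjes inversion, its absolutely continuous part with respect to $\mu_\nu$ has density
\begin{equation}\label{psi}
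\psi_t(x)=\frac{st}{x\,|1-tG(x)|^2}\quad(x>0),\qquad\quad \psi_t(0)=\frac{s}{(s-1)(1-tG(0))}\quad(\text{if }s>1).
\end{equation}
For $t>0$ we define
\begin{equation}\label{phi}
\varphi_\nu(t)=-s\int\log\psi_t\,d\mu_\nu,\qquad\text{so that}\qquad\varphi_\nu(t)=s\KL(\mu_\nu\|\mu_{\nu,t})\ge0\quad\text{for }t\ge1 .
\end{equation}
If $\nu$ has bounded support, $s\ne1$ and $t$ is an atom of $\nu$, then \eqref{dom} shows that $\mu_{\nu,t}=\psi_t\mu_\nu$ with $\psi_t$ bounded away from $0$ and $\infty$. For $\nu=s\delta_1$ we have $\psi_1\equiv1$.

Now let $\nu$ be finitely supported with mass $c$. Let $t(\cdot)$ be the nondecreasing left-continuous step function that maps Lebesgue measure on $(0,c]$ to $\nu$, extended by $t(c)$ beyond $c$. Let $\nu_s$ be the image of Lebesgue measure on $(0,s]$, and put $t_n=t(n/M)$.

\begin{lemma}\label{lem:moments}
Let $\bm X$ have the $N$ independent rows $\sqrt{t_n-1}\,\bm v_n+\bm w_n$, where $\bm v_n$ has i.i.d.\ entries as in Theorem \ref{thm:main}(a) and $\bm w_n$ is standard Gaussian. Let $\bm X_n$ consist of the first $n$ rows, and $\bm S^0_n=\bm X_n\bm X_n^*/M$. There is a constant $K$ such that, for all fixed $J$ and $\delta,s_0>0$, the following holds with probability tending to one. For all $s_0M\le n\le N$ and $j\le J$,
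\begin{equation}\label{mom}
\|\bm S_n^0\|\le K,\qquad\big|n^{-1}\tr(\bm S_n^0)^j-\mu(x^j)\big|\le\delta,\qquad\big|[(\bm S_n^0)^j]_{nn}-\mu'(x^j)\big|\le\delta,
\end{equation}
where $\mu=\mu_{\nu_{n/M}}$ and $\mu'=\mu_{\nu_{n/M},t_n}$.
\end{lemma}
\begin{IEEEproof}
The norm bound follows from (F3). The traces converge for each limit of $n/M$ by (F1). The convergence is uniform because $\tr(\bm X_n^*\bm X_n)^j$ is monotone in $n$ and the limit is continuous. Expanding \eqref{schur} in $1/z$ expresses $[(\bm S^0_n)^j]_{nn}$ as a fixed polynomial in the forms $M^{-1}\bm y(\bm X_{n-1}^*\bm X_{n-1}/M)^k\bm y^*$, $k<j$, where $\bm y$ is row $n$. The same polynomial in the numbers $t_n\lambda_{\nu_{n/M}}(x^k)$ gives $\mu'(x^j)$. On the event $\|\bm S^0_{n-1}\|\le K$, each form is close to its conditional mean except with probability $O(M^{-2})$, by (F3). A union bound over $n$ completes the proof.
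\end{IEEEproof}

\section{The spectral peeling algorithm}\label{sec:alg}
The decoder is stated in Algorithm \ref{alg}. It runs through the stages $n=N,N-1,\dots,N-r+1$, where $n$ is the number of dimensions not yet projected out. We describe the encoder and the cost here, and choose the parameters in Section \ref{sec:se}.

\begin{algorithm}[t]
\caption{Spectral peeling}\label{alg}
\begin{algorithmic}[1]
\Require $\bm Y$, and for each stage its matrices $\bm O_l$, binary codes $\mathcal B_l$ and polynomials $f_l$
\State $\bm Y_N\gets\bm Y$
\For{$n=N,\dots,N-r+1$}
\State form $\bm p_1$ from the single word of $\mathcal B_1$
\For{$l=1,\dots,L-1$}
\State $\bm a_l\gets(\bm p_1+\dots+\bm p_l)/\sqrt l$
\State $\bm z_l\gets\bm Q_{l+1}^*\,f_l(\bm Y_n\bm Y_n^*/M)\,\bm a_l$ \Comment{matrix--vector products only}
\State decode $\bm b_{l+1}\in\mathcal B_{l+1}$ from $\sqrt{D_{l+1}}\,\bm z_l$, and form $\bm p_{l+1}$ by \eqref{enc}
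\EndFor
\State $\bm u_n\gets(\bm p_1+\dots+\bm p_L)/\sqrt L$ and $\bm Y_{n-1}\gets\bm H(\bm u_n)^*\bm Y_n$
\EndFor
\State \Return the decoded words
\end{algorithmic}
\end{algorithm}

\subsection{Encoding one column}
Stage $n$ has $L$ layers, where $L$ may depend on the stage but stays bounded. Layer $l$ has a Haar matrix $\bm O_l$ of size $n-l+1$ and a binary code $\mathcal B_l\subset\{\pm1\}^{D_l}$, with $D_l=2\kappa(n-l+1)$. The code $\mathcal B_1$ has one word, so a stage with $L=1$ carries no data. Given words $\bm b_l\in\mathcal B_l$, view $\bm x_l=\bm b_l/\sqrt{D_l}$ as a unit vector in $\F^{n-l+1}$ and set
\begin{equation}\label{enc}
\bm Q_1=\bm O_1,\qquad\bm p_l=\bm Q_l\bm x_l,\qquad\bm Q_{l+1}=\bm Q_l\bm H(\bm x_l)\bm O_{l+1},\qquad\bm u_n=\frac1{\sqrt L}\sum_{l=1}^L\bm p_l .
\end{equation}
The $\bm p_l$ are orthonormal, and $\bm Q_{l+1}$ is an isometry onto $\{\bm p_1,\dots,\bm p_l\}^\perp$.

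The Haar matrices of all layers and stages are independent and known at both ends. Together with the dither in the next lemma, they form the \emph{code randomness}. We shall bound the error probability averaged over it, uniformly in the message. By Markov's inequality, a single draw then gives a good deterministic code with probability tending to one.

Let $C_{\rm B}(\gamma)=\gamma/2+O(\gamma^2)$ be the capacity of the real Gaussian channel with inputs $\pm\sqrt\gamma$ and unit noise variance. We need binary codes that tolerate a small perturbation, which may depend on the noise.

\begin{lemma}\label{lem:code}
Let $R_0<C_{\rm B}(\gamma)$. There is $\delta>0$ such that, for all large $D$, some code in $\{\pm1\}^D$ with at least $e^{R_0D}$ words has an encoder and a dithered decoder of cost $O(D^2)$ with the following property. For every word $\bm b$ and every random pair $(\bm w,\bm e)$ that is independent of the dither and has $\bm w\sim\mathcal N(0,\bm I_D)$,
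\[
\mathbb P\big(\text{the decoder fails on }\sqrt\gamma\,\bm b+\bm w+\bm e,\ \ \|\bm e\|\le\delta\sqrt D\big)\le e^{-\delta D}.
\]
\end{lemma}
\begin{IEEEproof}
Choose $v>0$ with $R_0<C_{\rm B}(\gamma/(1+v))$. For noise variance $1+v$, Forney's construction \cite{Forney} has rate at least $R_0$, cost $O(D^2)$, and maximal error probability at most $e^{-ED}$ for some $E>0$. (It concatenates a Reed--Solomon code over a field of size at most $2D$ with a linear code of logarithmic length, decoded by exhaustive search.) Our decoder first adds a dither $\bm w'\sim\mathcal N(0,v\bm I)$. Given $(\bm w,\bm e)$, the likelihood ratio of $\bm e+\bm w'$ to $\bm w'$ has second moment $e^{\|\bm e\|^2/v}$. By the Cauchy--Schwarz inequality, the probability in question is at most $e^{\delta^2D/(2v)-ED/2}$. Take $\delta$ small.
\end{IEEEproof}

\subsection{From one column to the matrix}
Given powers $t_n$ with $t_n=1$ for $n\le N-r$, the encoder sends the matrix $\bm U$ with columns
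\[
\sqrt{t_n-1}\;\bm g_n,\qquad \bm g_n=\bm H(\bm u_N)\cdots\bm H(\bm u_{n+1})\,\bm u_n,\qquad N-r<n\le N.
\]
The $\bm g_n$ are orthonormal, so $\|\bm U\|_{\rm F}^2=\sum_n(t_n-1)$. The polynomials $f_l$ will have bounded degree, and the $\bm Q_l$ are applied in factored form. Each stage therefore needs a bounded number of matrix--vector products and binary decodings, and one Householder update. The total cost at either end is $O(NMr)$.

For the analysis, let $\bm u_n$ be an independent uniform unit vector in $\F^n$ for $n\le N-r$. Define
\begin{equation}\label{theta}
\bm\Theta_1=\bm u_1,\qquad\bm\Theta_n=[\bm H(\bm u_n)\bm\Theta_{n-1},\ \bm u_n].
\end{equation}
For each fixed message all the $\bm u_n$ are independent and uniform, so each $\bm\Theta_n$ is Haar. The last $r$ columns of $\bm\Theta_N$ are the $\bm g_n$. Since $\bm W$ is rotation invariant, $\bm X=\bm\Theta_N^*\bm Y$ has the law in Lemma \ref{lem:moments} and is independent of the code randomness and of all $\bm u_n$. If the stages above $n$ have been decoded correctly, induction gives $\bm Y_n=\bm\Theta_n\bm X_n$, and hence
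\begin{equation}\label{conj}
\bm Y_n\bm Y_n^*/M=\bm\Theta_n\bm S_n^0\bm\Theta_n^* .
\end{equation}
Here $\bm S_n^0$, $\bm\Theta_{n-1}$ and the code randomness of stage $n$ are independent.

\section{State Evolution}\label{sec:se}
We track two states. Within a stage, the state is the fraction $\tau=l/L$ of decoded layers. Across stages, it is the remaining spectrum $\nu_s$.

\subsection{State evolution within one stage}
\begin{proposition}\label{prop:stage}
Let $\mu$ and $\mu'=\psi\mu$ be compactly supported probability measures, with $\psi$ bounded away from $0$ and $\infty$. Let $K,\epsilon>0$. There are $L$, polynomials $f_l$, an integer $J$, a number $\delta>0$, and for all large $n$ binary codes, with the following properties. Stage $n$ carries at least $\kappa n(\KL(\mu\|\mu')-\epsilon)$ nats. For every message and every deterministic Hermitian $\bm S_n^0$ obeying \eqref{mom}, the stage is decoded from $\bm S=\bm\Theta_n\bm S^0_n\bm\Theta_n^*$ with error probability at most $e^{-\delta n}$.
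\end{proposition}
\begin{IEEEproof}
We may assume $\mu'\ne\mu$. Put $\mu^\tau=(1-\tau)\mu+\tau\mu'$ and $\Delta(f)=\mu'(f)-\mu(f)$.

\emph{Choice of the filters.} The function $F_\tau=(\psi-1)/(1+\tau(\psi-1))$ is centered under $\mu^\tau$ and satisfies $\Delta(f)=\mu^\tau(fF_\tau)$. Its variance is
\[
\chi(\tau)=\int\frac{(\psi-1)^2}{1+\tau(\psi-1)}\,d\mu .
\]
Polynomials are dense in $L^2(\mu^\tau)$. So for $\tau=l/L$ there is a real polynomial $f$ with unit variance under $\mu^\tau$, with $\Delta(f)>0$, and with $\chi(\tau)-1/L\le\Delta(f)^2\le\chi(\tau)$. For large $L$ we may set
\begin{equation}\label{se}
\alpha_l=\sqrt{\tau/L}\;\Delta(f),\qquad f_l=\frac{f}{\sqrt{1-\alpha_l^2}},\qquad\gamma_l=\frac{\alpha_l^2}{1-\alpha_l^2}=\frac{\tau\chi(\tau)}{L}+O(L^{-2}).
\end{equation}

\emph{The rate.} Take $\mathcal B_{l+1}$ from Lemma \ref{lem:code}, with SNR $\gamma_l$ and rate $\gamma_l/2-O(L^{-2})$. Divide the number of nats in the stage by $\kappa n$, and let $n\to\infty$ and then $L\to\infty$. The guaranteed value tends to
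\[
\int_0^1\tau\chi(\tau)\,d\tau=\int(\psi-1-\log\psi)\,d\mu=\KL(\mu\|\mu').
\]
Fix $L$ large enough, and let $J$ be twice the largest degree of the $f_l$.

\emph{The effective channel.} It remains to show that layer $l+1$ sees SNR $\gamma_l$ when the earlier layers are known. We write $\approx$ for equality up to an error that can be made smaller than any given constant by decreasing $\delta$, outside an event of exponentially small probability.

By \eqref{theta}, $\bm\Theta_n^*\bm p_i=(\bm\xi_i,L^{-1/2})$ with $\bm\xi_i=\bm\Theta_{n-1}^*\bm H(\bm u_n)^*\bm p_i$. The $\bm\xi_i$ are a uniformly rotated family with Gram matrix $\delta_{ij}-1/L$. Concentration on the sphere, polarization and \eqref{mom} give, for each fixed polynomial $g$ of degree at most $J$,
\[
\bm p_i^*g(\bm S)\bm p_j\approx(\delta_{ij}-1/L)\,\mu(g)+\mu'(g)/L=\delta_{ij}\,\mu(g)+\Delta(g)/L .
\]
Apply this to $g=f$ and $g=f^2$. For $\bm y=f(\bm S)\bm a_l$ we obtain
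\[
\|\bm y\|^2\approx\mu^\tau(f^2),\qquad\bm p_i^*\bm y\approx\mu^\tau(f)/\sqrt l\quad(i\le l),\qquad\bm p_{l+1}^*\bm y\approx\alpha_l .
\]
Hence $\bm z=\bm Q_{l+1}^*\bm y$ satisfies $\|\bm z\|^2\approx\mu^\tau(f^2)-\mu^\tau(f)^2=1$ and $\bm x_{l+1}^*\bm z\approx\alpha_l$.

Given $\bm O_1,\dots,\bm O_{l+1}$, the vectors $\bm p_{l+2},\dots,\bm p_L$ form a uniform frame in $\{\bm p_1,\dots,\bm p_{l+1}\}^\perp$. Also, $\bm S$ depends on the stage only through $\bm u_n$. So, given all the $\bm p_i$ and $\bm S$, the matrix $\bm Q_{l+1}$ is uniform among the isometries onto $\{\bm p_1,\dots,\bm p_l\}^\perp$ that send $\bm x_{l+1}$ to $\bm p_{l+1}$. The component of $\bm z$ orthogonal to $\bm x_{l+1}$ therefore has a uniform direction.

Realize this direction as the normalized projection of $\bm w\sim\mathcal N(0,\bm I_D)$ onto $\bm x_{l+1}^\perp$, where $D=D_{l+1}$. It is then $\approx\bm w/\sqrt D$ in norm. Since $\bm z_l=\bm z/\sqrt{1-\alpha_l^2}$, we get
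\[
\sqrt D\,\bm z_l=\sqrt{\gamma_l}\;\bm b_{l+1}+\bm w+\bm e,\qquad\|\bm e\|/\sqrt D\approx0 .
\]
Lemma \ref{lem:code} and a union bound over the layers finish the proof, after $\delta$ is decreased once more.
\end{IEEEproof}

\subsection{State evolution across stages}
By \eqref{phi} and Proposition \ref{prop:stage}, stage $n\simeq sM$ can carry about $\kappa M\varphi_{\nu_s}(t(s))$ nats. We now add up these rates. Write $\mathcal E(\nu)$ for the double integral in \eqref{I}, and $\ell(\nu)=\int\log x\,d\sigma_\nu$.

Consider measures carried by a fixed finite set, and let $a_t\ge0$ be the mass at $t$. For $\im z>0$, strictness in \eqref{ward} shows that the right side of \eqref{MP} has a nonzero derivative in $G$. Thus $G$ is smooth in the masses. Moreover,
\begin{equation}\label{pot}
\Lambda(z)\triangleq\int\log(z-x)\,d\lambda_\nu(x)=zG-1-\log G+\int\log(1-tG)\,d\nu(t).
\end{equation}
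Indeed, the right side is stationary in $G$ by \eqref{MP}, so its derivative in $z$ is $G$, and it equals $\log z+o(1)$ at infinity. Stationarity also gives
\begin{equation}\label{dpot}
\partial\Lambda(z)/\partial a_t=\log(1-tG(z)).
\end{equation}
If $s>1$, the origin lies outside the support of $\lambda_\nu$, and $\ell=\re\Lambda(0)$. If $s<1$, then $zG\to1-s$ as $z\to0$, and we pass to this limit in \eqref{pot}. The results are
\begin{equation}\label{ell}
\frac{\partial\ell}{\partial a_t}=\log(1-tG(0))\quad(s>1),\qquad\quad\ell=\int\log t\,d\nu-s-(1-s)\log(1-s)\quad(s<1).
\end{equation}

\begin{proposition}\label{prop:sum}
For every finitely supported $\nu$ of mass $c$, we have $\displaystyle\I(\nu)=\int_0^c\varphi_{\nu_s}(t(s))\,ds$.
\end{proposition}
\begin{IEEEproof}
Work first on a compact interval of values of $s$ that contains neither $0$, nor $1$, nor a jump of $t(\cdot)$. There only the mass at $t=t(s)$ varies. It grows at unit speed and is bounded below.

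For $\eta>0$ consider the symmetric form $B(\sigma,\sigma')=\iint\log|x-y+\ii\eta|\,d\sigma\,d\sigma'$. We have $B(\sigma',\sigma')-B(\sigma,\sigma)=B(\sigma'-\sigma,\sigma'+\sigma)$, and the logarithmic potential of $\sigma_\nu$ is $\Lambda(z)-(1-s)_+\log z$. So \eqref{dpot} gives
\[
\frac d{ds}B(\sigma_{\nu_s},\sigma_{\nu_s})=2\int\Big[\log|1-tG(x+\ii\eta)|+1_{\{s<1\}}\log|x+\ii\eta|\Big]d\sigma_{\nu_s}(x).
\]
By \eqref{dom} and the bounds on the support, the integrand is bounded uniformly in $s$ and $\eta\le1$. Integrate in $s$ and let $\eta\to0$. This shows that $\mathcal E(\nu_s)$ is absolutely continuous, with derivative $2\int\log|1-tG|\,d\sigma_{\nu_s}+2\ell\,1_{\{s<1\}}$.

Now use \eqref{ell} and $h'(s)=s\log s+(1-s)\log|1-s|$. For almost every $s$,
\[
\frac d{ds}\I(\nu_s)=2\int\log|1-tG|\,d\sigma_{\nu_s}+\ell+
\begin{cases}-s\log(st),&s<1,\\[2pt]
-\log(st)+(s-1)\log\dfrac{(s-1)(1-tG(0))}{s},&s>1.\end{cases}
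\]
Since $\sigma_{\nu_s}$ has mass $\min(s,1)$, this equals $\varphi_{\nu_s}(t)$ in both cases. The continuity of $\I$ and the nonnegativity of $\varphi$ extend the integrated identity across the finitely many excluded points.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(a)]
Round a maximizer in \eqref{C} down to a finite grid containing $1$, and move a little mass to $1$. By continuity, this gives a finitely supported $\nu$ with $\kappa\I(\nu)/c>R$ that satisfies both inequalities defining $\K(\rho)$ strictly. For large $N$, the powers $t_n=t(n/M)$ then obey the power constraint and equal $1$ for $n\le N-r$.

Fix $\epsilon>0$ and write $\varphi(s)=\varphi_{\nu_s}(t(s))$, which vanishes where $t(s)=1$. For all but finitely many $s$ with $t(s)>1$, Proposition \ref{prop:stage} applies to the pair $(\mu_{\nu_s},\mu_{\nu_s,t(s)})$, with $K$ from Lemma \ref{lem:moments}. It gives a design with parameters $J(s)$ and $\delta(s)$.

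Call an interval $[s,s+w]\subset(0,c)$ good if $t(\cdot)$ is constant on it, the first $J(s)$ moments of both measures vary on it by at most $\delta(s)/2$, and the average of $\varphi$ over it is at most $\varphi(s)+\epsilon$. For almost every such $s$, all short enough intervals are good. By the Vitali covering theorem and Proposition \ref{prop:sum}, there are finitely many disjoint good intervals $[s_i,s_i+w_i]$ with
\[
\sum_iw_i\,\varphi(s_i)\ge\I(\nu)-(c+1)\epsilon .
\]
Use the design of $s_i$ at every stage with $n/M\in[s_i,s_i+w_i]$, and use $L=1$ at the other stages. Only finitely many designs occur, so the cost is $O(NMr)$. The code carries at least $\kappa M^2(\I(\nu)-O(\epsilon))$ nats, which exceeds $RNM$ for small $\epsilon$ and large $N$.

By Lemma \ref{lem:moments}, with probability tending to one, $\bm S_n^0$ satisfies the hypothesis of Proposition \ref{prop:stage} at every stage that carries data. Condition on such an $\bm X$. At the first wrong stage the decoder is working with the matrix \eqref{conj}. So the error probability is at most $N$ times a quantity that is exponentially small in $N$.
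\end{IEEEproof}

\section{Optimality}
\subsection{Concavity in the input spectrum}
\begin{IEEEproof}[Proof of Theorem \ref{thm:conc}]
Continuity is part of Lemma \ref{lem:bounds}. Let $\nu^0$ and $\nu^1$ be finitely supported with mass $c$, and put $\nu^\theta=(1-\theta)\nu^0+\theta\nu^1$. Dots denote derivatives in $\theta$. Set
\[
A(g)=\int\log(1-tg)\,d(\nu^1-\nu^0)(t).
\]
By \eqref{dpot}, $\dot\Lambda=A(G)$. Hence $\dot G=A'(G)G'$ and $\ddot G=\big(A'(G)^2G'\big)'$.

For $y>0$ let $P_y=\int|G(x+\ii y)|^2dx$. At infinity $G=O(|z|^{-1})$ and $\dot G,\ddot G=O(|z|^{-2})$. So we may differentiate under the integral and integrate by parts in $x$:
\begin{equation}\label{square}
\ddot P_y=2\int\big(|\dot G|^2+\re\,\overline G\,\ddot G\big)dx
=2\int\big(|A'(G)|^2-\re\,[A'(G)^2]\big)|G'|^2dx=4\int\big(\im A'(G)\big)^2|G'|^2dx .
\end{equation}
Thus $P_y$ is convex in $\theta$. A residue computation gives $P_y=\iint\frac{4\pi y}{(x-x')^2+4y^2}\,d\lambda_\nu\,d\lambda_\nu$. Therefore
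\[
\mathcal E_\eta(\nu)\triangleq\iint\log|x-x'+\ii\eta|\,d\lambda_\nu\,d\lambda_\nu=\log\eta-\int_{\eta/2}^\infty\Big(\frac{P_y}\pi-\frac1y\Big)dy
\]
is concave in $\theta$. As $\eta\to0$,
\begin{equation}\label{lim}
\mathcal E_\eta-(1-c)_+^2\log\eta\longrightarrow\mathcal E+2(1-c)_+\,\ell .
\end{equation}
If $c<1$, then $\ell$ is affine by \eqref{ell}. If $c>1$, then $\ddot\ell=A'(G(0))^2G'(0)\le0$. If $c=1$, then $\ell$ does not appear in $\I$. In all cases \eqref{square} yields
\begin{equation}\label{gap}
\I(\nu^{1/2})-\frac{\I(\nu^0)+\I(\nu^1)}2\ \ge\ \frac2\pi\int_0^1\min(\theta,1-\theta)\iint_{\im z>0}\big(\im A'(G)\big)^2|G'|^2\,dx\,dy\,d\theta .
\end{equation}

The function $A'(g)=\int(g-1/t)^{-1}d(\nu^1-\nu^0)$ is the Cauchy transform of the image of $\nu^1-\nu^0$ under $t\mapsto1/t$. Both $A'$ and $G$ converge locally uniformly off the real axis when the measures converge weakly. By Fatou's lemma and the continuity of $\I$, \eqref{gap} extends to all $\nu^0,\nu^1\in\K(\rho)$. If its right side vanishes, then $A'$ is real on an open subset of the lower half-plane. It is then constant, hence zero, and $\nu^0=\nu^1$.
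\end{IEEEproof}

The same computation gives a certificate of optimality.

\begin{lemma}\label{lem:tangent}
For finitely supported $\nu$ and $\nu^\star$ of mass $c$, we have $\I(\nu)\le\I(\nu^\star)+\int\varphi_{\nu^\star}\,d(\nu-\nu^\star)$.
\end{lemma}
\begin{IEEEproof}
Let $G$ correspond to $\nu^\star$. The concavity of $\mathcal E_\eta$ and \eqref{dpot} give
\[
\mathcal E_\eta(\nu)-\mathcal E_\eta(\nu^\star)\le2\iint\log|1-tG(x+\ii\eta)|\,d\lambda_{\nu^\star}(x)\,d(\nu-\nu^\star)(t).
\]
Let $\eta\to0$. For $x>0$, \eqref{dom} justifies dominated convergence at the atoms of $\nu^\star$. At the other atoms of $\nu$, whose coefficients are positive, it justifies the reverse Fatou lemma. If $c<1$, the atom at $x=0$ contributes $2(1-c)\int\log t\,d(\nu-\nu^\star)$, which cancels the $\ell$ term in \eqref{lim}. Thus
\[
\mathcal E(\nu)-\mathcal E(\nu^\star)\le2\iint\log|1-tG|\,d\sigma_{\nu^\star}\,d(\nu-\nu^\star).
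\]
Add the tangent bound for the concave functional $|1-c|\,\ell-\int\log t\,d\nu$, computed from \eqref{ell}.
\end{IEEEproof}

\subsection{The converse}
\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(b) and (c)]
Let $x_1,\dots,x_m$, with $m=\min(N,M)$, be the nonzero eigenvalues of $\bm Y\bm Y^*/M$. Lebesgue measure on $\F^{N\times M}$ induces the measure \cite[Ch.~3--4]{Forrester}
\[
Z\prod_{i<j}|x_i-x_j|^{2\kappa}\prod_ix_i^{\kappa|N-M|+\kappa-1}\,dx_i .
\]
Integrating $e^{-\kappa\|\bm Y\|_{\rm F}^2}$ by means of the Laguerre--Selberg integral gives
\[
(\pi M)^{\kappa NM}=Z\prod_{j=1}^m\frac{\Gamma(\kappa(|N-M|+j))\,\Gamma(1+\kappa j)}{\Gamma(1+\kappa)} .
\]
By Stirling's formula, $\log Z=\kappa NM\log(\pi e/\kappa)-\kappa M^2h(c)+o(M^2)$.

For $\eta>0$ define
\[
\mathcal H_\eta(\bm Y)=\frac1{M^2}\Big[\sum_{i,j}\log|x_i-x_j+\ii\eta|+|N-M|\sum_i\log(x_i+\eta)\Big].
\]
Let $q(\bm Y)$ be the probability density proportional to $\exp(-\kappa M^2\mathcal H_\eta(\bm Y)-\sum_ix_i)$. Its normalizing constant is at most $Z(\eta^{-\kappa}\Gamma(\kappa))^m$.

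Given $\bm U$, the columns of $\bm Y$ are independent Gaussian vectors with covariance $\bm\Sigma=\bm I+\bm U\bm U^*$. Let $\nu_{\bm U}$ give mass $1/M$ to each eigenvalue of $\bm\Sigma$, and put $\rho_{\bm U}=\|\bm U\|_{\rm F}^2/N$. The information density $\imath=\log\big(p(\bm Y|\bm U)/q(\bm Y)\big)$ satisfies
\begin{equation}\label{dens}
\frac{\imath}{\kappa M^2}\le\mathcal H_\eta(\bm Y)-\int\log t\,d\nu_{\bm U}-h(c)+\frac{NM-\|\bm\Sigma^{-1/2}\bm Y\|_{\rm F}^2}{M^2}+\frac{\sum_ix_i}{\kappa M^2}+o(1).
\end{equation}

Take any sequence of inputs with $\rho_{\bm U}\to\rho'<\infty$. Along a subsequence, $\nu_{\bm U}\to\nu\in\K(\rho')$. The two fractions on the right of \eqref{dens} tend to $0$ in $L^1$. By (F1) and the bound on first moments, $\mathcal H_\eta(\bm Y)$ converges in $L^1$ to
\[
\iint\log|x-y+\ii\eta|\,d\sigma_\nu\,d\sigma_\nu+|1-c|\int\log(x+\eta)\,d\sigma_\nu .
\]
By the density bound in Lemma \ref{lem:bounds}, this is at most $\mathcal E(\nu)+|1-c|\,\ell(\nu)+O(\sqrt\eta)$, uniformly in $\nu$. So for each $\epsilon>0$ we can fix $\eta$ such that, along every such sequence,
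\begin{equation}\label{tail}
\E\Big[\Big(\frac{\imath}{NM}-C(\rho')-\epsilon\Big)_+\,\Big|\,\bm U\Big]\to0 .
\end{equation}

For any code of rate $R$ and any $R'$, the probability of correct decoding is at most
\[
\sup_{\rho_{\bm U}\le\rho}\mathbb P(\imath>R'NM\mid\bm U)+e^{(R'-R)NM}.
\]
This holds because $p\le e^{R'NM}q$ on the complementary event and the decoding regions are disjoint. Choose $C(\rho)+\epsilon<R'<R$. Since $C$ is nondecreasing, \eqref{tail} proves (b).

For (c), let $\vartheta\ge0$ be a supergradient of the concave function $C$ at $\rho$. We claim that for large $N$ and all $\bm U$,
\[
\E[\imath\mid\bm U]/(NM)\le C(\rho)+\vartheta(\rho_{\bm U}-\rho)+2\epsilon(1+\rho_{\bm U}).
\]
A violating sequence with bounded $\rho_{\bm U}$ would contradict \eqref{tail}. One with $\rho_{\bm U}\to\infty$ would contradict \eqref{dens}, which by Jensen's inequality bounds the left side by $O(\log\rho_{\bm U}+\rho_{\bm U}/M)$. Averaging the claim over the prior and using $I(\bm U;\bm Y)\le\E\,\imath$ gives the upper bound in (c). The lower bound follows from (a) and Fano's inequality.
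\end{IEEEproof}

\section{Explicit Results at Low and High SNR}\label{sec:explicit}
Both applications use $\varphi_\nu$ for $\nu=s\delta_1$. In this case \eqref{ward} and \eqref{bulk} give $x|G|^2=1$ and $x|1-G|^2=s$ in the bulk. For $t=1+\theta>0$ it follows that
\[
\frac1{\psi_t(x)}=\frac{\theta}{st}(x_\theta-x),\qquad x_\theta=1+s+\theta+\frac s\theta ,
\]
and the same formula holds at $x=0$ if $s>1$. At $z=x_\theta$ the roots of \eqref{MP} are $\theta/(\theta+s)$ and $1/t$. By \eqref{ward}, $G$ is the first root if $|\theta|\le\sqrt s$ and the second otherwise. Substitution in \eqref{pot} yields
\begin{equation}\label{white}
\varphi_{s\delta_1}(1+\theta)=\begin{cases}\theta-\log t,&|\theta|\le\sqrt s,\\
s/\theta+(s+1)\log|\theta|+(s-1)\log|\theta+s|-s\log(st),&|\theta|\ge\sqrt s.\end{cases}
\end{equation}
The second expression minus the first vanishes at $|\theta|=\sqrt s$ and has derivative $-(\theta^2-s)^2/(\theta^2t(\theta+s))$. Hence
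\begin{equation}\label{whitebound}
\varphi_{s\delta_1}(t)\le t-1-\log t\quad\text{for all }t>0,\qquad\text{with equality near }t=1 .
\end{equation}

\subsection{Minimum energy per bit}
\begin{corollary}
$\displaystyle\lim_{\rho\to0}\frac{C(\rho)}{\kappa\rho}=\max_{\theta>0}\frac{\varphi_{c\delta_1}(1+\theta)}{\theta}<1$.
\end{corollary}
\begin{IEEEproof}
Lemma \ref{lem:tangent} with $\nu^\star=c\delta_1$, for which $\I(\nu^\star)=0$, gives the upper bound. For the lower bound take $\nu=(c-a)\delta_1+a\delta_{1+\theta}$ with $a=c\rho/\theta$. Proposition \ref{prop:sum} and the lower semicontinuity of relative entropy give $\liminf_{a\to0}\I(\nu)/a\ge\varphi_{c\delta_1}(1+\theta)$. The ratio being maximized vanishes at $0$ and at $\infty$, and it is below $1$ by \eqref{whitebound}.
\end{IEEEproof}

For $N=M$ the maximum is about $0.395$, attained near $\theta=2.16$. In fixed dimensions the corresponding limit is $1$, as it is when $\bm V$ is known \cite{Verdu}. So in a large square system, ignorance of $\bm V$ raises the minimum energy per bit by about $4.0$ dB.

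\subsection{Exact optimality of equal powers}
Zheng and Tse \cite{ZT} showed that USTM is optimal in the limit $\rho\to\infty$ when $r\le M$ and $N\ge M+r$. If these inequalities are asymptotically strict, its large-system gap to capacity is exactly zero above a finite SNR.

\begin{corollary}
Suppose $b\triangleq\beta_v<1$ and $a\triangleq c-\beta_v>1$. For all large enough $\rho$, the maximizer in \eqref{C} is $\nu^\star=a\delta_1+b\delta_T$, where $T=1+c\rho/b$.
\end{corollary}
\begin{IEEEproof}
Let $G,\sigma,\varphi$ correspond to $\nu^\star$, and put $\omega=1/G$. Then
\[
\varphi(t)=\text{const}-\log t+(c-1)\log(t-\omega(0))+2\int\log|t-\omega(x)|\,d\sigma(x).
\]
Let $T\to\infty$. Equation \eqref{MP} at $z=0$ gives $a|\omega(0)|/(1+|\omega(0)|)\le c-1<a$, so $\omega(0)$ stays bounded.

In the bulk, \eqref{ward} reads $a/|\omega-1|^2+b/|\omega/T-1|^2=1$. Since $b<1$, the bulk splits into a low part and a high part. On the low part $\omega$ is bounded, and so is $x$ by \eqref{dom}. On the high part, uniformly,
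\[
|\omega/T-1|=\sqrt b+o(1),\qquad x/T=1+b+2\re(\omega/T-1)+o(1),
\]
where the second relation comes from \eqref{MP}. Without the error terms, these are the relations that determine $\omega$ from $x$ for the measure $b\delta_1$. The law of $x/T$ under $\sigma$ tends to $\lambda_{b\delta_1}$, because the rows of variance $1$ in (F1) become negligible in norm. So the mass of the low part tends to $1-b$, and the law of $\omega/T$ on the high part tends to the law of $\omega$ under $\sigma_{b\delta_1}$.

Put $\Phi_T(u)=\varphi(Tu)-\varphi(T)$ for $u\ge1/T$, and $\Phi(u)=a\log u+\varphi_{b\delta_1}(u)$. The preceding description has three consequences.
\begin{enumerate}
\item $\Phi_T\to\Phi$ with two derivatives near $u=1$, since $\omega/T$ stays away from $1$.
\item $\limsup\Phi_T(u_T)\le\Phi(u)$ whenever $u_T\to u\in(0,\infty)$, since the logarithm is upper semicontinuous.
\item For a constant $K$, we have $\Phi_T(u)\le K+\frac{a-b}2\log u$ if $u\le1$, and $\Phi_T(u)\le K(1+\log u)$ if $u\ge1$.
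\end{enumerate}
By \eqref{whitebound}, $\Phi(u)-a(u-1)\le-(a-1)(u-1-\log u)$, with equality near $u=1$. So this function has a strict and nondegenerate global maximum at $1$. For large $T$, it follows that $\Phi_T'(1)>0$ and that $\Phi_T(u)\le\Phi_T'(1)(u-1)$ for all $u\ge1/T$. Here we use 1) near $u=1$, 2) on compact sets away from $1$, and 3) in the two tails.

Thus $\varphi(t)\le\varphi(T)+\varphi'(T)(t-T)$ for all $t\ge1$, with $\varphi'(T)>0$. Every $\nu\in\K(\rho)$ is $a\delta_1$ plus a measure of mass $b$ and first moment at most $bT$. Hence $\int\varphi\,d(\nu-\nu^\star)\le0$, and Lemma \ref{lem:tangent} and continuity finish the proof.
\end{IEEEproof}

\section{Conclusion}
We showed that blind bilinear recovery at general rank has no computational gap when the prior on $\bm U$ can be designed. Spectral peeling recovers $\bm U$ exactly from one observation, at any rate below the noncoherent capacity, in $O(NMr)$ operations. Its state evolution is rigorous, and its rates add up to the same logarithmic energy that appears in the converse. That energy is strictly concave, which identifies the capacity with a concave program and gives a certificate for optimal inputs. It remains open whether the corresponding limits can be reached efficiently with independently encoded columns, finite alphabets, or nonlinear outputs.

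\end{document}
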